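# A Sharp Minimax Inequality for Sampled Security Values in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the sampled saddle-point algorithm, each player of a large zero-sum game solves a random subgame of her own. We ask what remains of the minimax theorem for the two resulting values. Payoffs lie in $[0,1]$, and the players sample independently from the same row and column distributions. Each draws $K$ times as many of the opponent's actions as the opponent does, for a fixed $K\ge1$. We prove that the shares $(a,b)$ of the unit stake computed by the players can occur as a deterministic limit, along some sequence of games with growing samples, if and only if
$$a+b\le 1\qquad\text{and}\qquad (1-Ka)_+(1-Kb)_+\le Kab .$$
No convergence assumption is needed if each player may add a bounded number of optimally chosen actions to her sample. The second inequality then holds in every game, up to any prescribed error and with any prescribed confidence. The number of added actions is independent of the sizes of the game and of the samples. For symmetric games with a common sampling distribution, the sharp guarantee of this kind for a player outnumbered $K$ to one is the share $1/(K+\sqrt K)$.

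## I. INTRODUCTION

The minimax theorem says that the two players of a zero-sum game agree on its worth. When they compete for a unit stake, the shares that they can secure add up to one.

This agreement is lost when the game is too large to solve. In the sampled saddle-point (SSP) algorithm of Bopardikar, Borri, Hespanha, Prandini and Di Benedetto [1], each player solves a random submatrix. To protect herself, she credits the opponent with more actions than he has drawn. Both players therefore tend to be pessimistic, and their computed shares may add up to less than one.

The analysis in [1] bounds the probability that a player obtains less than she computed. Such a guarantee is useful only if the computed share is not itself negligible. This raises the question studied here: *how pessimistic can the two players be at the same time?* We answer it for a fixed oversampling factor common to both players.

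### Related Work

The bounds of [1] rest on the scenario approach [2]. They compare the outcome of play with each sampled value separately, and do not bound from above the gap between the two values.

Cosson and Massoulié [3] study the value of games drawn from specific random matrix ensembles. Schwarz et al. [4] compute equilibria of games with random action sets. Sanatan et al. [5] express the exploitability of a sampled action set in terms of a given game. Our bounds are uniform over all games.

Two lines of work on game-independent bounds are closest to ours. Althöfer [6] and Lipton and Young [7] show that $O(\epsilon^{-2}\log n)$ well-chosen rows come within $\epsilon$ of the value against $n$ columns. The logarithm is unavoidable [8]. Ben Daniel [9] determines the leading exponent of the probability that a game-independent proposal is an approximate equilibrium of a symmetric game, and also treats random dominating sets in tournaments. The former probability vanishes as the game grows, and domination by $m$ rows by itself certifies only a share of order $1/m$. We determine which shares survive when neither the share nor the probability may depend on any size. To our knowledge, this question has not been considered before.

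Our proof borrows several ideas. One estimate is the level-one inequality of Boolean analysis [10], whose short proof we include. Forcing a few elements into a random set is familiar from the work of Friedgut and Bourgain on thresholds [11], and we select these elements by an energy-increment argument in the style of [12]. We also use Talagrand's concentration inequality [13].

### Contributions

First, we prove the inequality of the abstract in two approximate forms. One holds with high probability for subgames with boundedly many added actions. The other constrains upper quantiles of the unmodified SSP shares when the samples are large.

Second, we show that the inequality is exact, and thereby characterize all deterministic limits of the two shares.

Third, we obtain the sharp constant $1/(K+\sqrt K)$ for symmetric games. Our constants are large, and the results should be read as statements about large samples.

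### Organization

Section II formulates the problem. Section III proves the inequality, and Section IV proves that it is exact. Section V treats symmetric games.

## II. SAMPLED SECURITY VALUES

Let $A$ be a finite matrix with entries in $[0,1]$. Player $P_1$ selects rows and minimizes, while $P_2$ selects columns and maximizes. We regard $A$ as the share of $P_2$, and the entrywise complement $B:=1-A$ as the share of $P_1$. We write $A(y,z)=y'Az$, identify actions with unit vectors, and denote the mixed value of a matrix by $V(\cdot)$.

Fix a real number $K\ge1$ and integers $m,n\ge1$. In the SSP algorithm,

1. $P_1$ draws $m$ rows and $\lfloor Kn\rfloor$ columns, and solves the resulting submatrix $A_1$;
2. $P_2$ draws $\lfloor Km\rfloor$ rows and $n$ columns, and solves the resulting submatrix $A_2$.

**Assumption II.1 (Sampling)** All draws are independent. All rows are drawn from one distribution, and all columns from one distribution. These two distributions are arbitrary.

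The *sampled shares* are
$$w_1:=1-V(A_1),\qquad w_2:=V(A_2).$$
For an integer $D\ge0$, the *augmented share* $w_1^D$ is the largest share that $P_1$ can secure against her sampled columns after adding at most $D$ rows of $A$ to her sample. We define $w_2^D$ likewise, with added columns. Thus $w_k^0=w_k$.

With $x_+:=\max\{x,0\}$, define
$$\Phi_K(a,b):=(1-Ka)_+(1-Kb)_+-Kab,\qquad a,b\in[0,1].$$
This function is nonincreasing and $2K$-Lipschitz in each argument. Since $\Phi_1(a,b)=1-a-b$, the inequality $\Phi_1\le0$ is the nontrivial half of the minimax theorem.

**Remark II.1 (Why actions are added)** Suppose that both players pick a number from a very large range, that the larger number wins, and that sampling is uniform with $m=n$ large. Then $w_1=w_2=0$ with probability about $(K/(K+1))^2$. So no nontrivial bound on the unmodified shares holds in all games with arbitrarily high confidence. In this example, a single missing action is to blame.

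## III. GAME-INDEPENDENT BOUNDS

The first result applies to every game and to all sample sizes.

**Theorem III.1 (Augmented shares)** *Suppose that Assumption II.1 holds, and let $\epsilon,\delta\in(0,1)$. If*
$$D\ \ge\ \Big\lceil 17\Big(\frac{12K^2}{\epsilon}\Big)^{12}\Big\rceil+\Big\lceil\Big(\frac{64K}{\epsilon}\Big)^2\ln\frac{512K}{\epsilon\delta}\Big\rceil, \tag{1}$$
*then $\Pr\big(\Phi_K(w_1^D,w_2^D)\le\epsilon\big)\ge1-\delta$.*

The second concerns the SSP algorithm without modification.

**Theorem III.2 (Sampled shares)** *For every $K\ge1$ and $\epsilon\in(0,1)$, there are $\beta>0$ and $m_0$, depending only on $K$ and $\epsilon$, with the following property. If Assumption II.1 holds, $m,n\ge m_0$, and $a,b\in[0,1]$ satisfy*
$$\Pr(w_1>a)\le\beta,\qquad \Pr(w_2>b)\le\beta,$$
*then $\Phi_K(a,b)\le\epsilon$.*

Thus, if one player reliably computes a small share, then the other must at least occasionally compute a large one. With boundedly many added actions, the trade-off holds in almost every run.

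**Remark III.1 (Size of $D$)** We have not optimized (1). Its significance is that it involves neither $A$ nor $m,n$, whereas the bounds of [6], [7] require a number of actions that grows with the samples. It is informative when $K$ is fixed and the samples are large. It is not informative under the a-priori bounds of [1], where $K$ grows linearly with the samples.

Both theorems follow from a statement about one fixed matrix. Let $X$ and $Y$ be its sets of rows and columns. For $R\subseteq X$, let $u(R)$ be the share that $P_1$ can secure using $R$ against all of $Y$. For $C\subseteq Y$, let $v(C)$ be the share that $P_2$ can secure using $C$ against all of $X$. Set $u(\emptyset)=v(\emptyset)=0$.

**Proposition III.3 (Random thinning)** *Let $\epsilon\in(0,1)$ and $D_0:=\lceil17(6K^2/\epsilon)^{12}\rceil$. Let $R\subseteq X$ and $C\subseteq Y$ contain each element independently with probability $1/K$, and set*
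$$a:=\max_{S\subseteq X,\ |S|\le D_0}\mathrm E\,u(R\cup S),\qquad b:=\max_{T\subseteq Y,\ |T|\le D_0}\mathrm E\,v(C\cup T). \tag{2}$$
*Then $\Phi_K(a,b)\le\epsilon$.*

The idea is as follows. A player who holds all her actions can tailor her policy to the opponent's random set. However, an action that she uses often can respond only weakly to whether rarely used opposing actions are present. Ordering all actions by frequency of use therefore leaves, for most pairs, only one direction in which tailoring is possible.

*Proof of Proposition III.3:* We may assume that $Ka<1$ and $Kb<1$, since otherwise $\Phi_K(a,b)\le0$. Put $\tau:=(\epsilon/(6K^2))^4<1/e$, so that $D_0=\lceil17/\tau^3\rceil$.

*Step 1: Replies with small weights.* Call a map $R\mapsto z^R$ from row sets to mixed column policies *$S$-admissible* if
$$\mathrm E\big[B(i,z^R)\mid i\in R\big]\le a\quad\forall i\in X,\qquad \mathrm E\big[B(i,z^R)\big]\le a\quad\forall i\in S. \tag{3}$$
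Such a map exists whenever $|S|<D_0$. Indeed, let $z^R$ be optimal against the rows $R\cup S$, so that $B(i,z^R)\le u(R\cup S)$ for all $i\in R\cup S$. The law of $R\cup S$ given $i\in R$ is that of $R\cup S\cup\{i\}$, so (3) follows from (2).

Let $\mathcal Z(S)$ be the set of means $\mathrm E z^R$ of $S$-admissible maps. It is compact and convex, and it shrinks as $S$ grows. Define $T$-admissible maps $C\mapsto y^C$ and their set of means $\mathcal Y(T)$ in the same way, with $A(y^C,j)$ and $b$ in place of $B(i,z^R)$ and $a$.

Start from $S_0=T_0=\emptyset$. Let $\zeta_k$ be the point of least Euclidean norm in $\mathcal Y(T_k)\times\mathcal Z(S_k)$. Form $S_{k+1}$ and $T_{k+1}$ by adding to $S_k$ and $T_k$ the rows and columns, respectively, whose coordinates in $\zeta_k$ exceed $\tau/2$. For $k\le\lceil8/\tau^2\rceil$ we have $|S_k|,|T_k|\le2k/\tau<D_0$, so $\zeta_k$ exists.

The convex sets are nested, so the projection inequality gives
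$$\|\zeta_{k+1}-\zeta_k\|^2\le\|\zeta_{k+1}\|^2-\|\zeta_k\|^2 .$$
Since $\|\zeta_k\|^2\le2$, some $k<\lceil8/\tau^2\rceil$ satisfies $\|\zeta_{k+1}-\zeta_k\|\le\tau/2$. Fix $S:=S_{k+1}$, $T:=T_{k+1}$, and corresponding admissible maps $y^C,z^R$ with means $(\bar y,\bar z)=\zeta_{k+1}$. Then
$$\bar y_i\le\tau\quad\forall i\notin S,\qquad \bar z_j\le\tau\quad\forall j\notin T. \tag{4}$$

*Step 2: Three measures on pairs.* For a row $i$, let $\xi_i:=0$ if $i\in S$, and $\xi_i:=K\mathbf 1_{i\in R}-1$ otherwise. Define $\xi_j$ for columns in the same way, using $T$ and $C$. These variables are independent and centered. Put
$$P_{ij}:=\bar y_i\,\mathrm E[(1+\xi_i)z^R_j],\qquad Q_{ij}:=\bar z_j\,\mathrm E[(1+\xi_j)y^C_i],\qquad W_{ij}:=\bar y_i\bar z_j .$$
Then $0\le P_{ij},Q_{ij}\le KW_{ij}$, and admissibility gives
$$\sum_jP_{ij}B_{ij}\le a\bar y_i,\qquad \sum_iQ_{ij}A_{ij}\le b\bar z_j. \tag{5}$$

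Arrange all rows and columns in a single list, by decreasing value of $\bar y_i$ or $\bar z_j$, with ties broken arbitrarily. Write $\prec$ for precedence in this list. We claim that
$$\sum_{i\prec j}|Q_{ij}-W_{ij}|\le K\sqrt{\tfrac12\tau\ln(1/\tau)}. \tag{6}$$

Rows with $\bar y_i=0$ contribute nothing. Fix any other row $i$. For suitable deterministic signs $\sigma_j$, its contribution equals $\mathrm E[y_i^CZ]$, where
$$Z:=\sum_{j\notin T,\ i\prec j}\sigma_j\bar z_j\xi_j .$$
By (4) and the ordering, every $\bar z_j$ in this sum is at most $h:=\min\{\tau,\bar y_i\}$, so their squares add up to at most $h$. Hoeffding's lemma gives $\ln\mathrm Ee^{\lambda Z}\le\lambda^2K^2h/8$.

Apply Jensen's inequality under the probability density $y_i^C/\bar y_i$, and use $y_i^C\le1$. For every $\lambda>0$,
$$\frac{\lambda\,\mathrm E[y_i^CZ]}{\bar y_i}\le\ln\frac{\mathrm E[y_i^Ce^{\lambda Z}]}{\bar y_i}\le\ln\frac1{\bar y_i}+\frac{\lambda^2K^2h}{8}.$$
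Optimizing over $\lambda$ yields $\mathrm E[y_i^CZ]\le\bar y_iK\sqrt{h\ln(1/\bar y_i)/2}$. Since $\tau<1/e$, we have $h\ln(1/\bar y_i)\le\tau\ln(1/\tau)$. Summing over $i$ proves (6).

Next, for any numbers $r_j\in[0,1]$,
$$\Big|\sum_{i\prec j}r_j(P_{ij}-W_{ij})\Big|
=\Big|\mathrm E\sum_jr_jz_j^R\sum_{i:\,i\prec j}\bar y_i\xi_i\Big|
\le\mathrm E\max_j\Big|\sum_{i:\,i\prec j}\bar y_i\xi_i\Big|\le2\sqrt{K\tau}. \tag{7}$$
The last step is Doob's $L^2$ inequality: the inner sums are partial sums of independent centered variables, whose total variance is at most $K\tau$ by (4).

The counterparts of (6) and (7), with rows and columns exchanged and with $P$ and $Q$ exchanged, follow in the same way.

*Step 3: Combining the constraints.* Choose an initial segment of the list. Let $\alpha_1$ be its $\bar y$-mass and $\alpha_2$ its $\bar z$-mass. Give every row and column the weight $s=1$ if it lies in the segment, and $s=K$ otherwise. Multiply the inequalities (5) by these weights and add them. Since $A_{ij}+B_{ij}=1$, we obtain, with $\theta:=1-1/K$,
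$$Ka(1-\theta\alpha_1)+Kb(1-\theta\alpha_2)\ \ge\ \sum_{i,j}\min\{s_iP_{ij},\,s_jQ_{ij}\}. \tag{8}$$

Because $s_i\ge1\ge s_j/K$ and $W_{ij}\ge P_{ij}/K$,
$$\min\{s_iP_{ij},s_jQ_{ij}\}\ge\frac{s_j}{K}P_{ij}-K|Q_{ij}-W_{ij}|.$$
Use this bound when $i\prec j$, and its counterpart when $j\prec i$. By (6) and (7), the right side of (8) is at least
$$\sum_{i\prec j}\frac{s_j}KW_{ij}+\sum_{j\prec i}\frac{s_i}KW_{ij}-2K^2\sqrt{\tfrac12\tau\ln(1/\tau)}-4\sqrt{K\tau}.$$

The later member of a pair lies in the segment exactly when both members do. Hence the two sums add up to $1-\theta\alpha_1\alpha_2$. Since $\ln(1/\tau)\le\tau^{-1/2}$, the two error terms add up to at most $6K^2\tau^{1/4}=\epsilon$. As $\Phi_K(a,b)=1-Ka-Kb+\theta K^2ab$, inequality (8) rearranges to
$$\Phi_K(a,b)\le\epsilon+\theta(\alpha_1-Kb)(\alpha_2-Ka). \tag{9}$$

As the segment grows, $(\alpha_1,\alpha_2)$ moves from $(0,0)$ to $(1,1)$ in steps parallel to the axes. The right side of (9) is affine along each step, so (9) holds on the whole polygonal path. This path meets the line $\alpha_1=Kb$, where (9) reads $\Phi_K(a,b)\le\epsilon$. ∎

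In the next two proofs, $X$ consists of the $\lfloor Km\rfloor$ rows drawn by $P_2$, and $Y$ of the $\lfloor Kn\rfloor$ columns drawn by $P_1$. Repeated draws count as distinct elements. We apply the proposition to the submatrix $X\times Y$, which neither player solves.

We use the following form of Talagrand's inequality [13]. Let $f$ be a function of independent variables $x=(x_1,\dots,x_m)$. Suppose that for every $x$ there are $\lambda_i\ge0$ with $\sum_i\lambda_i^2\le\kappa$ such that $f(x')\ge f(x)-\sum_{i:\,x_i'\ne x_i}\lambda_i$ for all $x'$. Then any median $F$ of $f$ satisfies
$$\Pr(|f-F|>\gamma)\le4e^{-\gamma^2/(4\kappa)}\qquad\forall\gamma>0. \tag{10}$$

*Proof of Theorem III.1:* Apply Proposition III.3 with error $\epsilon/2$. This gives $a,b$, depending on $(X,Y)$, with $\Phi_K(a,b)\le\epsilon/2$. The corresponding $D_0$ is the first term of (1). Set
$$\gamma:=\frac{\epsilon}{32K},\qquad \kappa:=\frac{\gamma^2}{4\ln(16/(\gamma\delta))}.$$
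Then $D\ge D_0+1/\kappa$ and $D_0\ge K/\gamma^2$. We will show that
$$\Pr(w_1^D<a-4\gamma)\le\delta/2. \tag{11}$$
The same argument applies to $P_2$. Monotonicity and the Lipschitz bound then give $\Phi_K(w_1^D,w_2^D)\le\epsilon/2+16K\gamma=\epsilon$ with probability at least $1-\delta$.

Given $Y$ and a tuple $x$ of $m$ rows, define
$$f(x):=\max_{\lambda,\,y}\ \min_{j\in Y}\Big(\sum_{i=1}^m\lambda_iB(x_i,j)+B(y,j)\Big).$$
Here $0\le\lambda_i\le\kappa$, the vector $y\ge0$ is supported on at most $D$ rows of $A$, and the total mass of $\lambda$ and $y$ is at most one.

Since $B\ge0$, $f(x)$ is at most the share of $x$ with $D$ added rows. It is also at least the share of $x$ with $D_0$ added rows, because a policy has at most $1/\kappa$ weights above $\kappa$, and these can be moved into $y$.

If some coordinates of $x$ change, we may set their optimal weights $\lambda_i$ to zero. Since $\sum_i\lambda_i^2\le\kappa$, inequality (10) applies conditionally on $Y$. For $m$ independently drawn rows, it gives
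$$\Pr\big(|f-F|>\gamma\mid Y\big)\le\gamma\delta/4, \tag{12}$$
where the median $F$ depends only on $Y$.

Convert the random set $R\subseteq X$ into a tuple $x^\circ$ of exactly $m$ rows, either by deleting uniformly chosen elements or by appending fresh draws. The selection of indices does not depend on the rows drawn. Hence, given $Y$, the tuple $x^\circ$ consists of $m$ independent draws. We claim that
$$a\le\mathrm E[f(x^\circ)\mid X,Y]+\gamma. \tag{13}$$

If $m<\gamma^{-2}$, then $|X|\le D_0$. All of $X$ can be added, and (13) follows. Otherwise, take $S$ attaining (2) and an optimal policy on $R\cup S$. Deleting rows lowers its guarantee by at most the deleted weight. The expected deleted weight is at most $\mathrm E(|R|-m)_+/m$. This is at most $m^{-1/2}\le\gamma$, since the mean and variance of $|R|$ are at most $m$. This proves (13).

By (12) and Markov's inequality, $\Pr(f(x^\circ)>F+\gamma\mid X,Y)\le\gamma$ except with probability $\delta/4$. In that case (13) gives $a\le F+3\gamma$. Applying (12) to the rows actually drawn by $P_1$ gives $w_1^D\ge F-\gamma$ except with probability $\delta/4$. Together these prove (11). ∎

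*Proof of Theorem III.2:* Let $\gamma:=\epsilon/(9K)$ and $K':=(1+\gamma)K$, so that $|\Phi_K-\Phi_{K'}|\le3K\gamma=\epsilon/3$ on $[0,1]^2$. Take $R$, $C$ and $D_0$ from Proposition III.3 with parameters $K'$ and $\epsilon/3$. Set
$$\beta:=\frac{\epsilon}{48(K')^{D_0+1}},\qquad m_0:=\frac4{\gamma^2\beta}.$$

The mean and variance of $|R|$ are at most $m/(1+\gamma)$. Chebyshev's inequality therefore gives $\Pr(|R|>m)\le4/(\gamma^2m)\le\beta$. Given $|R|=k\le m$, the variable $u(R)$ is the share of $k$ sampled rows against $\lfloor Kn\rfloor$ sampled columns, which is stochastically at most $w_1$. Hence $\Pr(u(R)>a)\le2\beta$, and likewise $\Pr(v(C)>b)\le2\beta$.

Fix a realization of $(X,Y)$ for which both conditional probabilities are at most $4\beta$. For $|S|\le D_0$,
$$\mathrm E\,u(R\cup S)=\mathrm E[u(R)\mid S\subseteq R]\le a+4\beta(K')^{D_0},$$
and similarly for $v$. The proposition and the Lipschitz bound give
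$$\Phi_{K'}(a,b)\le\epsilon/3+16\beta(K')^{D_0+1}=2\epsilon/3 .$$
Thus $\Phi_K(a,b)\le\epsilon$. ∎

## IV. ATTAINABLE PAIRS OF SHARES

Call $(a,b)\in[0,1]^2$ *attainable* if $(w_1,w_2)\to(a,b)$ in probability along some sequence of games, sampling distributions and sizes $m,n\to\infty$, with $K$ fixed.

**Theorem IV.1 (Exact region)** *Under Assumption II.1, the pair $(a,b)$ is attainable if and only if*
$$a+b\le1\qquad\text{and}\qquad(1-Ka)_+(1-Kb)_+\le Kab. \tag{14}$$
*Moreover, suppose that (14) holds, and fix $\epsilon>0$ and $D$. Then there is a game such that, for all large $m,n$ and suitable sampling distributions, the following holds with probability at least $1-\epsilon$: both $w_1$ and $w_1^D$ are within $\epsilon$ of $a$, and both $w_2$ and $w_2^D$ are within $\epsilon$ of $b$.*

So the boundary in Section III cannot be improved, whatever fixed number of actions is added. It also follows from (14) that the gap $V(A_1)-V(A_2)$ between two convergent sampled values can tend to any number in $[0,1-1/K]$, and to no other.

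The examples arrange the actions in tiers, with each action prepared against a limited number of actions from lower tiers. Fix nonempty sets $L_1,L_2\subseteq\{1,\dots,L\}$ of row and column tiers, and numbers $\phi_{st}\in[0,1]$ for $s<t$. For $k_1,k_2\in\{1,K\}$, define a matrix on $L_1\times L_2$ by
$$G(k_1,k_2)_{st}:=\begin{cases}\phi_{st}/k_1,&s<t,\\ 1/2,&s=t,\\ 1-\phi_{ts}/k_2,&s>t.\end{cases}$$

**Lemma IV.2 (Tiered games)** *For every $\epsilon>0$ and $D$, there is a game such that, for all large $m,n$ and suitable sampling distributions, with probability at least $1-\epsilon$,*
$$|V(A_1)-V(G(1,K))|\le\epsilon,\qquad|V(A_2)-V(G(K,1))|\le\epsilon,$$
*and these bounds persist when at most $D$ arbitrary actions are added to either subgame. If $L_1=L_2$ and $m=n$, then $A_{ij}+A_{ji}=1$ for all $i,j$, and the two sampling distributions coincide.*

*Proof:* Assume that $\epsilon<1$, and let $\eta:=\epsilon/3$. For $t=1,\dots,L$ in turn, we define a finite set $\Theta_t$ of *types*, then a large integer $N_t$, and then a much larger integer $M_t$. An action of tier $t$ is a pair $(\omega,c)$, with type $\omega\in\Theta_t$ and *copy* $c\in\{1,\dots,M_t\}$.

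Tier 1 has one type. A type of tier $t>1$ specifies, for every $s<t$ and every $\omega'\in\Theta_s$, a list of
$$\ell_{st}:=\lfloor(1-\eta)\phi_{st}N_s\rfloor$$
distinct copies of $\omega'$. The set $\Theta_t$ consists of all such specifications.

An action beats the lower-tier actions on its lists and loses to all other lower-tier actions. Actions of the same tier tie. One further dummy action ties with itself and loses to all others. The rows of $A$ are the dummy and the actions with tiers in $L_1$, and the columns are the dummy and the actions with tiers in $L_2$. An entry is $1$, $1/2$ or $0$ when the column wins, ties or loses, respectively.

Each row type of tier $t$ has sampling probability $N_t/m$, and each column type has probability $N_t/n$, spread uniformly over its copies. The remaining probability goes to the dummy.

Say that the samples of sizes $m$ and $n$ have multiplicity $k=1$, and that the other two have multiplicity $k=K$. The number of draws of a given type is binomial, with mean tending to $kN_t$ and variance at most $KN_t$. Choose $N_t\ge(2D+1)/\eta$ large enough for Chebyshev's inequality and a union bound over $\Theta_t$ to apply. Then choose $M_t$ so large that repeated draws of an action of tier $t$ are unlikely.

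With these choices, for large $m,n$ the following holds with probability at least $1-\epsilon$: in each of the four samples, every available type of tier $t$ has between $(1-\eta/2)kN_t$ and $(1+\eta/2)kN_t$ distinct copies. After at most $D$ additions, all counts remain between $(1-\eta)kN_t$ and $(1+\eta)kN_t$.

Consider either player in either subgame on this event. Let $k$ be the multiplicity of her actions and $k'$ that of the opposing actions. For each of her tiers $t$, she has the following mixed policy:

1. For every opposing type of a tier $s<t$, choose $\ell_{st}$ of its copies in the subgame uniformly at random.
2. Complete these lists arbitrarily to a type $\omega\in\Theta_t$.
3. Play a uniformly random one of her own copies of $\omega$.

This policy beats any fixed opposing action of tier $s<t$ with probability at least
$$\frac{\ell_{st}}{(1+\eta)k'N_s}\ge\frac{\phi_{st}}{k'}-3\eta .$$
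It loses to any fixed opposing action of tier $s>t$ with probability at most $\ell_{ts}/((1-\eta)kN_t)\le\phi_{ts}/k$. It ties against tier $t$ and beats the dummy.

She can therefore imitate any policy for the corresponding matrix $G$ with a loss of at most $3\eta=\epsilon$. This holds for both players, which proves the bounds on the values. The last assertion is immediate from the construction. ∎

*Proof of Theorem IV.1:* Suppose that $(a,b)$ is attainable. Adding columns raises the value and adding rows lowers it. Comparing both subgames with a sampled $m\times n$ subgame gives $\mathrm EV(A_1)\ge\mathrm EV(A_2)$, and so $a+b\le1$. Apply Theorem III.2 to $\min\{a+\epsilon,1\}$ and $\min\{b+\epsilon,1\}$, and let $\epsilon\to0$. This gives $\Phi_K(a,b)\le0$.

For the converse, we first realize the curve $\Phi_K=0$ in $[0,1/K]^2$. It is parametrized by
$$a(\psi)=\frac{\psi}{1+K\psi},\qquad b(\psi)=\frac1{K(1+\psi)},\qquad\psi\in[0,\infty].$$
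For $\psi\le1$, take $L_1=\{1,3\}$, $L_2=\{2,4\}$, $\phi_{14}=1-\psi$, and all other $\phi_{st}=1$. Then
$$1-G(1,K)=\begin{pmatrix}0&\psi\\1/K&0\end{pmatrix},\qquad G(K,1)=\frac1K\begin{pmatrix}1&1-\psi\\0&1\end{pmatrix}.$$
In the first matrix, the share of $P_1$ is $(\psi/K)/(\psi+1/K)=a(\psi)$. In the second, the row policy $(1,\psi)/(1+\psi)$ and the column policy $(\psi,1)/(1+\psi)$ both equalize the payoff at $b(\psi)$. Lemma IV.2 thus realizes $(a(\psi),b(\psi))$ in the sense of the theorem.

Replacing $A$ by $1-A'$ and exchanging $m$ with $n$ exchanges the two shares. On the curve, this sends $\psi$ to $1/(K\psi)$, which covers every $\psi>1$.

Finally, let $(a,b)$ satisfy (14). There is a point $(a_0,b_0)$ of the curve with $a_0\le a$ and $b_0\le b$: take $(1/K,0)$ if $a\ge1/K$, and otherwise take the point with $a_0=a$. Choose $\lambda\in[0,1]$ such that $1-a-b=\lambda(1-a_0-b_0)$.

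In the game for $(a_0,b_0)$, replace each entry $x$ by $\lambda x+b-\lambda b_0$. The new entries lie in $[b-\lambda b_0,\ 1-a+\lambda a_0]\subseteq[0,1]$, and the shares $(a_0,b_0)$ become $(a,b)$. This proves the last assertion of the theorem. Attainability follows by letting $\epsilon\to0$. ∎

## V. SYMMETRIC GAMES

A game is *symmetric* if the players have the same actions and $A_{ij}+A_{ji}=1$ for all $i,j$. Its value is $1/2$. Suppose that rows and columns are drawn from the same distribution and that $m=n$. Then $w_1$ is the share of a player with $m$ random actions against an opponent with $\lfloor Km\rfloor$. Define
$$w^*(K):=\frac1{K+\sqrt K}.$$

**Theorem V.1 (Symmetric games)** *Fix $K\ge1$, $\delta\in(0,1)$ and $0<\epsilon<w^*(K)$. In the setting just described, under Assumption II.1:*

1. *If $D$ satisfies (1) with $\delta^2$ in place of $\delta$, then $\Pr(w_1^D>w^*(K)-\epsilon)\ge1-\delta$ for every symmetric game and every $m$.*
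2. *With $\beta$ and $m_0$ from Theorem III.2, $\Pr(w_1>w^*(K)-\epsilon)>\beta$ for every symmetric game and every $m\ge m_0$.*
3. *For every $D$ there is a symmetric game such that, for all large $m$ and a suitable sampling distribution, $\Pr(w_1^D\le w^*(K)+\epsilon)\ge1-\delta$.*

For example, with four times as many random actions, a player can reliably hold the opponent to a share arbitrarily close to $1/6$ in some fair games. For large samples, he cannot reliably hold her to any smaller fixed share in any fair game.

**Remark V.1 (An elementary bound)** For integer $K$, split the columns into $K$ blocks of size $m$. By symmetry and Jensen's inequality, with probability at least $2^{-K}$ the rows secure $1/2$ against each block separately. Averaging the $K$ policies then secures $1/(2K)$. The sharp constant is larger for every $K>1$, by a factor that tends to two as $K\to\infty$.

*Proof of Theorem V.1:* Write $w^*=w^*(K)$ and $w=w^*-\epsilon$. Then
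$$\Phi_K(w,w)=\big(1-(K+\sqrt K)w\big)\big(1-(K-\sqrt K)w\big)\ge2\sqrt K\,\epsilon>\epsilon. \tag{15}$$
By symmetry, $w_1^D$ and $w_2^D$ are independent and identically distributed for every $D$. Theorem III.1 and (15) give $\Pr(w_1^D\le w)^2\le\delta^2$, which is statement 1. Statement 2 follows from (15) and Theorem III.2 with $a=b=w$.

For statement 3, take $L_1=L_2=\{1,\dots,2h\}$ with $h\ge1/\epsilon$. Let
$$\phi_{s,h+t}=1-1/\sqrt K\qquad\text{for }1\le s\le t\le h,$$
and let all other $\phi$ equal one. Put $\rho:=\sqrt K/(1+\sqrt K)$, so that
$$\frac\rho K=\frac{1-\rho}{\sqrt K}=w^*.$$

In $G(1,K)$, let $P_2$ put weight $\rho/h$ on each of the first $h$ tiers and $(1-\rho)/h$ on each of the others. Against this policy, a row tier $s\le h$ obtains the share
$$\frac{(s-1)\rho}{hK}+\frac{\rho}{2h}+\frac{(h-s+1)(1-\rho)}{h\sqrt K}=w^*+\frac\rho{2h}.$$
A row tier $h+t$ obtains
$$\frac1K\Big(\rho-\frac{t\rho}{h\sqrt K}+\frac{(t-1)(1-\rho)}h\Big)+\frac{1-\rho}{2h}\le w^*+\frac{1-\rho}{2h},$$
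where we used $\rho/\sqrt K=1-\rho$. Hence $1-V(G(1,K))\le w^*+\epsilon/2$. Lemma IV.2, applied with error $\min\{\epsilon/2,\delta\}$, completes the proof. ∎

## VI. CONCLUSIONS AND FUTURE DIRECTIONS

For a fixed common oversampling factor $K$, we determined exactly which pairs of shares can be deterministic limits of the SSP algorithm. The same boundary holds approximately in every game, with high probability, once boundedly many actions are added to each sample. In symmetric games with a common sampling distribution, it gives the sharp share $1/(K+\sqrt K)$.

Three questions remain open. The first is to find the attainable region when the players use different oversampling factors. The second is to find the true order of $D$ in Theorem III.1. The third arises because our extremal examples use distributions that depend on the sample sizes: which pairs can be limits for one fixed infinite game with fixed sampling distributions?
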